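# Computational limits of Bayesian spatial monotonic multiple regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study regression with Gaussian noise of known variance on a fixed number $m$ of covariates, where the regression function is a monotonic step function generated by $N$ marked points. From $n$ observations with a bounded covariate density, the posterior under the marked point process prior has in-sample squared error $N/n$, up to logarithmic factors. We ask whether this accuracy can be computed.

We construct a polynomial-time estimator with error $N^{\max(1,\lfloor m/2\rfloor)}/n$, up to logarithmic factors, for every design. Suppose that $m\ge4$, the covariate density is bounded above and below on a domain with smooth boundary, and $N$ is a sufficiently small power of $n$. Under the hypergraphic planted clique hypothesis the exponent is then optimal, and the posterior cannot be sampled in polynomial time. Without any hypothesis, there are regression functions for which birth–death samplers, started from the posterior restricted to at most one point, incur nearly the same exponent for a stretched exponential number of iterations. For a density bounded above and below on a cube, the gap in estimation disappears.

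If steps are shared by rectangular blocks of regions on a $d$-dimensional lattice, $\lfloor m/2\rfloor$ becomes $d+\lfloor m/2\rfloor$. The lower bounds then also require polynomial growth in the number of regions and in the sample size per region.

*Some key words*: Boosting; Isotonic regression; Marked point process; Planted clique; Reversible jump Markov chain Monte Carlo algorithm; Spatial dependence.

## 1. INTRODUCTION

A monotonic function of several variables can be built from marked points, each of which raises the function to its mark on the orthant above its location. Saarela & Arjas (2011) base a Bayesian regression method on this representation. Rohrbeck et al. (2018) extend it to contiguous regions, prove consistency, and fit it by reversible jump Markov chain Monte Carlo (Green, 1995). The representation is economical, since $N$ points can describe a surface with discontinuities and with many more than $N$ flat pieces. Rohrbeck et al. report good performance with two to five covariates and note that the computations become harder as covariates are added. This raises the question of whether the economy can be exploited by any feasible algorithm.

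Existing adaptation theory for isotonic regression counts flat pieces. Suppose that the design is close to uniform on a cube and the function is constant on $K$ boxes. Up to logarithmic factors, least squares has risk at most $(K/n)^{2/m}$ for $m\ge2$ (Chatterjee et al., 2018; Han et al., 2019), and the block estimator has risk at most $K/n$ (Deng & Zhang, 2020). A function generated by $N$ points may need of order $N^{\lceil m/2\rceil}$ boxes, so these bounds do not answer the question. Contraction rates for other multivariate monotonic Bayesian procedures are given by Wang & Ghosal (2023) and Kim & Mak (2026).

Computational barriers to adaptation are known when the ordering of the design is hidden by unknown permutations (Shah et al., 2019; Pananjady & Samworth, 2022). The second of these papers is the closest to ours, and it uses the same hardness hypothesis. We know of no earlier barrier for monotonic regression with observed covariates in a fixed dimension. Slow mixing has been proved for several other Bayesian samplers (Yang et al., 2016; Bandeira et al., 2023; Tan et al., 2024), but such results do not exclude a different algorithm.

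We determine the price of computation as a power of $N$, when $N$ is a small power of $n$. The upper bound comes from a boosting algorithm whose boxes involve the current fit as well as the covariates. The lower bounds come from a geometric observation: near a smooth boundary of the design, $N$ steps can enclose of order $N^{\lfloor m/2\rfloor}$ small pockets, whose positions encode a hidden clique. For a single region on a smooth domain, and under the hardness hypothesis, the posterior's accuracy is attainable in polynomial time exactly when $m\le3$. On a planar lattice of regions that share steps, one uniformly distributed covariate already produces a gap. All proofs are in the Appendix.

## 2. MODELLING AND INFERENCE

### 2·1. *Likelihood and notation*

Regions are indexed by $k\in\{1,\ldots,L\}^d$, where $d=0$ means a single region. The data $\mathcal D$ consist of $n$ independent observations
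$$
y_i=\lambda(k_i,x_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathrm{Normal}(0,1).
$$
Here $k_i$ is uniform on the regions, $x_i$ has a distribution $G$ with bounded density on $X=[0,1]^m$, and $k_i,x_i,\varepsilon_i$ are independent. The function $\lambda$ takes values in $[0,1]$. The expected number of observations per region is $T=n/L^d\ge1$.

A step consists of a rectangular block of regions $R_j$, a location $\xi_j\in X$ and a mark $\delta_j\in[0,1]$. A configuration $\Delta$ of $|\Delta|$ steps defines
$$
\lambda_\Delta(k,x)=\max\{\delta_j: k\in R_j,\ \xi_j\preceq x\},\tag{1}
$$
where $\preceq$ is the componentwise order and $\max\emptyset=0$. Let $\mathcal F_N$ be the class of such functions with at most $N$ steps. For $d=0$ this is the representation of Saarela & Arjas (2011). For $d\ge1$ the blocks are our device for letting neighbouring regions share features; the Gibbs coupling of Rohrbeck et al. (2018) is treated in §3·4.

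Encode $(k,x)$ as $z=(k_1,-k_1,\ldots,k_d,-k_d,x)$. The condition in (1) then reads $\zeta_j\preceq z$ for a corner $\zeta_j\in\mathbb R^D$. We put
$$
D=2d+m,\qquad r=\lfloor D/2\rfloor=d+\lfloor m/2\rfloor,\qquad \rho=\max(1,r),\qquad \ell=1+\log n .
$$

Functions are identified with their vectors of values at $z_1,\ldots,z_n$, and $\|\cdot\|$ is the Euclidean norm. The loss of an estimate $\hat\lambda$ is $n^{-1}\|\hat\lambda-\lambda\|^2$. With $\mu$ the distribution of $z_i$, let
$$
\mathcal A_N(\lambda)=\inf_{f\in\mathcal F_N}\int(f-\lambda)^2\,\mathrm d\mu .
$$
A box is a product of intervals. Positive constants $c$ and $C$ may change between appearances. They depend only on $d$, $m$, $G$, the prior parameter $\eta$ and the exponents fixed in each statement. Throughout, $n$ is sufficiently large.

### 2·2. *Marked point process prior*

The prior $\Pi$ has $\Pi(|\Delta|=j)=\eta^{-1}(1-1/\eta)^j$ for $j\ge0$, with $\eta>1$ fixed. Each point belongs to one of $2^m-1$ processes, indexed by the non-empty subsets of covariates, and the vector of counts is uniform given its total. A location is uniform in the coordinates of its subset and zero in the others. Blocks are independent and uniform. The marks are uniform on $[0,1]^j$ subject to $\delta_i\le\delta_{i'}$ whenever $\zeta_i\preceq\zeta_{i'}$. For $d=0$ this is the prior of Rohrbeck et al. (2018, §2·3), with no separate intercept.

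The following benchmark is obtained by the prior mass method of Ghosal et al. (2000).

**THEOREM 1.** *For every $\lambda$ with values in $[0,1]$,*
$$
E\int n^{-1}\|\lambda_\Delta-\lambda\|^2\,\Pi(\mathrm d\Delta\mid\mathcal D)\le C\min_{N\ge1}\Big\{\ell\,\mathcal A_N(\lambda)+\frac{N\ell^2}{n}\Big\}.
$$

On $\mathcal F_N$ the rate is therefore $N/n$, up to logarithms, in every dimension. No estimator does better when $N^3\le n$. Indeed, cutting the first covariate into $N$ equally probable intervals, with the $j$th level in $[(j-1)/N,j/N]$, embeds $N$ independent normal mean problems in $\mathcal F_N$.

### 2·3. *Estimation in polynomial time*

Given $g\in\mathbb R^n$, a *cell of $g$* is a non-empty set $\{i:(z_i,g_i)\in B\}$, where $B$ is a box in $\mathbb R^{D+1}$. There are at most $n^{2D+2}$ cells.

*Algorithm* 1. Boosting over boxes in the covariates and the current fit.

> Set $g_0=0$.
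>
> For $t=0,\ldots,n-1$, choose a cell $I$ of $g_t$ and $a\in\{j/n: j\in\mathbb Z,\ |j|\le n^2\}$ to minimize $\|y-g_t-a1_I\|^2$, and set $g_{t+1}=g_t+a1_I$.
>
> Choose $\hat t\in\{0,\ldots,n\}$ to minimize $\|y-g_t\|^2+(8D+32)t\ell$.
>
> Return $g_{\hat t}$, truncated to $[0,1]$.

**THEOREM 2.** *Algorithm 1 takes $O(n^{2D+4})$ operations. For every $\lambda$ with values in $[0,1]$, its output satisfies*
$$
E\,n^{-1}\|\hat\lambda-\lambda\|^2\le C\min_{N\ge1}\Big\{\ell\,\mathcal A_N(\lambda)+\frac{N^{\rho}\ell^4}{n}\Big\}.
$$
*The constant depends only on $D$, and the bound holds for every distribution of the design.*

The algorithm does not need to know $N$. If $\lambda$ is monotonic, the output can be projected onto the monotonic vectors without increasing its loss.

A faster version uses only products of dyadic intervals of ranks. Every cell splits into at most $C\ell^{D+1}$ such cells, and every observation lies in at most $C\ell^{D+1}$ of them. The same proof then applies with $\ell^4$ replaced by $\ell^{D+5}$, and the cost is $O(n^2\ell^{D+2})$.

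Greedy least squares with penalized stopping is classical (Bühlmann & Yu, 2003; Barron et al., 2008). Conditioning the updates on the current fit is the idea of multicalibration (Hébert-Johnson et al., 2018). What is new is Lemma A4, which shows that the residual from any $f\in\mathcal F_N$ is correlated with a signed sum of $O(N^\rho)$ disjoint cells.

This is fewer than the number of flat pieces when $D\ge3$ is odd. For example, let $d=0$ and $m=3$. Take the maximum of a staircase indicator in $(x_1,x_2)$ with $s$ corners and a function of $x_3$ with $s$ levels in $(0,1)$. It has $O(s)$ steps and needs at least $s^2$ boxes, yet Theorem 2 gives the rate $s/n$ up to logarithms.

## 3. COMPUTATIONAL LIMITS

### 3·1. *Conditions on the design*

*Condition* 1. The density of $G$ is bounded away from zero on a closed Euclidean ball in $X$. Moreover, $G$ gives no mass to $\{x:\sum_jx_j<\sum_jx^\circ_j\}$, where $x^\circ$ is the point of that ball with the smallest coordinate sum.

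*Condition* 2. For some $\theta>0$ we have $T\ge n^\theta$ and, if $d\ge1$, also $L\ge n^\theta$.

Condition 1 holds if the density is bounded away from zero on a compact domain with twice continuously differentiable boundary and vanishes elsewhere. To see this, take an interior ball touching the boundary where $\sum_jx_j$ is smallest. The uniform distributions on an ellipsoid, on $\{x\in X:\sum_jx_j\ge m/2\}$ and, when $m=1$, on $[0,1]$ all satisfy the condition. Condition 2 is automatic for a single region.

### 3·2. *Limits for all polynomial-time algorithms*

By a polynomial-time algorithm we mean a possibly randomized algorithm that reads its input to polynomially many digits and runs in polynomial time. It may use advice of polynomial length that depends only on the problem size. Algorithm 1 qualifies: it uses the covariates only through their ranks, and its analysis is unaffected by rounding the responses to multiples of $n^{-2}$.

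Consider a random $r$-uniform hypergraph on $V$ vertices, in which each hyperedge is present independently with probability $1/2$. Under the alternative, $\kappa$ vertices are chosen uniformly and all hyperedges among them are added.

*Hypothesis* $H_r$. For some $\beta\in(0,1/2)$ and $\kappa=\lceil V^\beta\rceil$, the sum of the two error probabilities of every polynomial-time test has lower limit at least $1/2$ as $V\to\infty$.

For $r=2$ this is a form of the planted clique conjecture. For general $r$ it is the hypergraphic conjecture of Zhang & Xia (2018) and Luo & Zhang (2020). We state it for tests with advice, and need it for only one exponent $\beta$. It is distinct from the worst-case hyperclique hypothesis refuted by Fischer (2026).

**THEOREM 3.** *Let $r\ge2$, and assume Conditions 1 and 2 and Hypothesis $H_r$. Let $N=\lfloor n^\alpha\rfloor$, where $0<\alpha\le\beta\theta/(2m+1)$. Then every polynomial-time estimator satisfies*
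$$
\liminf_{n\to\infty}\ \sup_{\lambda\in\mathcal F_N}\mathrm{pr}\Big(n^{-1}\|\hat\lambda-\lambda\|^2>\frac{cN^r}{n\ell}\Big)\ge\frac12 .
$$

Theorems 2 and 3 agree up to a factor $\ell^5$. Under the assumptions of Theorem 3, polynomial-time computation thus inflates the risk by $N^{r-1}$, up to logarithms. Comparison with Theorem 1 gives a consequence for Bayesian computation.

**COROLLARY 1.** *Under the assumptions of Theorem 3, no polynomial-time algorithm performs either of the following tasks with probability tending to one, uniformly over $\lambda\in\mathcal F_N$:*

(i) *drawing from a distribution within total variation distance $1/3$ of the posterior distribution of the fitted values, rounded to multiples of $1/n$;*

(ii) *approximating the posterior mean to within loss $o\{N^r/(n\ell)\}$.*

The corollary concerns data generated by the model itself. It applies equally to tempering, sequential Monte Carlo and variational methods.

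### 3·3. *Limits for birth–death samplers*

For the samplers used in practice, the exponent $r$ appears without any hypothesis from complexity theory. Call a Markov chain on configurations a *birth–death sampler* if it leaves the posterior invariant and adds at most one point per iteration. It may delete and move points arbitrarily, and its proposals may depend on the data in any way. Metropolis–Hastings–Green schemes with birth, death and shift moves are examples.

**THEOREM 4.** *Let $r\ge2$, and assume Conditions 1 and 2. Fix $0<\gamma<1/D$ and let $N=\lfloor n^\alpha\rfloor$, where $0<\alpha\le\theta/\{(r+1)(2m+1)\}$. There are functions $\lambda\in\mathcal F_N$, depending on $n$, for which the following holds with probability tending to one over the data.*

*Start any birth–death sampler from the posterior conditioned on $|\Delta|\le1$. With probability at least $1-\exp(-cN^\gamma)$, each of its first $\exp(cN^\gamma)$ iterates, and every average of them, has loss at least*
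$$
cN^{r-\gamma D}/n .
$$

Since $r-\gamma D>1$, this loss is polynomially larger than that of the posterior, so the chain has not mixed. The obstacle is that the signal is visible only to many steps acting together. A small configuration gains too little likelihood to pay the prior cost of its points.

### 3·4. *The role of the support and of the spatial prior*

Some condition on the design is needed. For $d=0$, let $\bar y_B$ and $|B|$ be the mean and the number of the responses in a box $B$. Define
$$
\tilde\lambda(x_i)=\max_{\xi\preceq x_i}\Big[\bar y_{[\xi,x_i]}-\big\{(2m+6)\ell/|[\xi,x_i]|\big\}^{1/2}\Big],
$$
truncated to $[0,1]$. This is a lower confidence bound in the manner of Dümbgen (2003), and it is computable in polynomial time.

**PROPOSITION 1.** *If $d=0$ and the density of $G$ is bounded away from zero on $X$, then*
$$
\sup_{\lambda\in\mathcal F_N}E\,n^{-1}\|\tilde\lambda-\lambda\|^2\le CN\ell^{m+1}/n .
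$$

The shape of the support also affects statistical rates in convex regression (Han & Wellner, 2016). Here it leaves the statistical rate unchanged, up to logarithms, and alters only the computational one. Table 1 collects some cases.

Table 1. *Exponent of $N$ in the worst-case risk over $\mathcal F_N$, ignoring logarithms, for $N$ a small power of $n$. Entries above one assume Hypothesis $H_r$ and Condition 2*

| Regions | Covariates | Uniform design on | Posterior | Polynomial time |
|---|---|---|---|---|
| One | $m\le3$ | Cube or ball | 1 | 1 |
| One | $m\ge4$ | Cube | 1 | 1 |
| One | $m\ge4$ | Ball | 1 | $\lfloor m/2\rfloor$ |
| Chain | $m=2$ | Disc | 1 | 2 |
| Planar lattice | $m=1$ | Interval | 1 | 2 |
| Planar lattice | $m=2$ | Disc | 1 | 3 |

The spatial prior of Rohrbeck et al. (2018) multiplies independent regional priors by a Gibbs factor. Fix the number of regions and the parameters of that factor, and let each region have $n$ observations. The factor then lies between two positive constants, so the coupled and uncoupled posterior probabilities of any event agree up to constant factors. Theorem 1 therefore holds in each region. For $m\ge4$ and under their respective assumptions, so do Corollary 1 and Theorem 4. In the corollary one simulates the data of the other regions, and in the theorem one counts only the points of the region concerned.

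## 4. DISCUSSION

The lower bounds are worst-case statements over $\mathcal F_N$, for $N$ a small power of $n$. They do not say that a sampler fails on a given data set, or on a typical draw from the prior. They do show that, under Hypothesis $H_r$, no general guarantee for posterior computation is possible once $d+\lfloor m/2\rfloor\ge2$. In the range of Theorem 3, an efficient method can improve on the worst-case risk of Algorithm 1 by logarithmic factors at most.

Three questions remain open. First, when $r\le1$, or for a single region with a design on the cube, we have shown that the posterior's accuracy is attainable, but not that the posterior itself can be sampled. Secondly, we have not determined the polynomial-time rate when $N$ is a large power of $n$. Thirdly, we do not know the exponent for a lattice of regions with two or more covariates uniform on a cube, where Condition 1 fails.

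## APPENDIX

### A·1. *Prior mass and noise*

With probability $1-O(n^{-2})$, the observed values of each covariate, together with $0$ and $1$, are at least $n^{-4}$ apart. Call such a design separated.

**LEMMA A1.** *For a separated design, $N\ge1$ and $f\in\mathcal F_N$,*
$$
\Pi\{|\Delta|=N,\ \max_i|\lambda_\Delta(z_i)-f(z_i)|\le1/n\}\ge\exp(-CN\ell).
$$

*Proof.* Represent $f$ by exactly $N$ steps, padding with zero marks. With prior probability at least $e^{-CN}$, there are $N$ points and all belong to the process that involves every covariate. Each point has the block of the corresponding step of $f$ with probability at least $n^{-2}$. Its location lies below exactly the same $x_i$ as the location of that step with probability at least $n^{-4m}$.

Given such corners $\zeta'_j$, put $\tilde\delta_j=\max\{\delta_i:\zeta_i'\preceq\zeta'_j\}$. These marks reproduce $f$ at the design points and belong to the convex set $O$ of admissible marks. The set $(1-1/n)\tilde\delta+O/n$ is contained in $O$, has relative volume $n^{-N}$, and changes no mark by more than $1/n$. □

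**LEMMA A2.** *Fix the design.*

(a) *Let $U_1,U_2,\ldots$ be fixed sets of vectors with $|U_j|\le n^{Aj}$. With probability at least $1-2n^{-2}$,*
$$
|\langle\varepsilon,u\rangle|\le\{2(A+2)j\ell\}^{1/2}\|u\|\qquad(j\ge1,\ u\in U_j).
$$

(b) *Let $f_0$ be a fixed vector. With probability $1-O(n^{-2})$,*
$$
|\langle\varepsilon,g-f_0\rangle|\le\|g-f_0\|^2/4+Cj\ell\qquad(j\ge1,\ g\in\mathcal F_j).
$$

*Proof.* Part (a) is the Gaussian tail bound followed by a union bound. For (b), round the marks of $g$ down to multiples of $1/n$, obtaining $g'$ with $\|g-g'\|\le n^{-1/2}$. There are at most $(n+1)^{(D+1)j}$ possible vectors $g'$, so (a) applies to $g'-f_0$. Finally, $|\langle\varepsilon,g-g'\rangle|\le2$ when $\|\varepsilon\|^2\le4n$, an event that fails with exponentially small probability. □

*Proof of Theorem* 1. Fix $f\in\mathcal F_N$ and a separated design, and put $b=\|f-\lambda\|$. The likelihood ratio is
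$$
\Lambda(\Delta)=\exp\{\langle\varepsilon,\lambda_\Delta-\lambda\rangle-\|\lambda_\Delta-\lambda\|^2/2\}.
$$
Work on the event of Lemma A2(b) with $f_0=\lambda$. Lemma A1 gives $\int\Lambda\,\mathrm d\Pi\ge e^{-Q}$, where $Q=C_1(b^2+N\ell)$ and $C_1\ge2$.

Let $J=\lceil2\eta Q\rceil$. Since $E\Lambda=1$, the integral of $\Lambda$ over $\{|\Delta|>J\}$ has expectation at most $e^{-2Q}$. If $|\Delta|\le J$ and $\|\lambda_\Delta-\lambda\|^2>C_2Q\ell$, with $C_2$ large, then $\Lambda\le e^{-2Q}$. Hence the expected posterior probability of $\{\|\lambda_\Delta-\lambda\|^2>C_2Q\ell\}$ is at most $2e^{-Q}+O(n^{-2})=O(n^{-2})$. The loss never exceeds one, and averaging over the design completes the proof. □

### A·2. *Proof of Theorem 2*

The bound in the next lemma is known in computational geometry (Boissonnat et al., 1998; Kaplan et al., 2008). We prove the form that we need, using the lifting of Bayer et al. (1998). We rely on the upper bound theorem of McMullen (1970): for fixed $D$, a $D$-dimensional convex polytope with $v$ vertices has $O(v^{\lfloor D/2\rfloor})$ facets.

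**LEMMA A3.** *For any union of $j\ge1$ orthants $\{z:\zeta\preceq z\}$, there is a partition of $\mathbb R^D$ into at most $Cj^r$ boxes, each contained in the union or disjoint from it.*

*Proof.* In each coordinate, rank the corners from $1$ to $j$, breaking ties arbitrarily, and replace $z_l$ by the number of corners whose $l$th coordinate is at most $z_l$. This preserves the relations $\zeta\preceq z$, and preimages of boxes are boxes. We may thus work on $\{0,\ldots,j\}^D$.

Add the auxiliary corners $(j+1)e_l$ for $l=1,\ldots,D$, where the $e_l$ are unit vectors. No positive value is then repeated within a coordinate. Let $W$ be the set of grid points that lie above no corner. For each maximal $u\in W$ and each $l$, there is a unique corner $p^l\preceq u+e_l$, and it has $p^l_l=u_l+1$.

Starting from $x\in W$, increase the first coordinate as far as possible within $W$, then the second, and so on. The process ends at a maximal element. It ends at $u$ exactly when $x\preceq u$ and
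$$
(u_1,\ldots,u_{l-1},u_l+1,x_{l+1},\ldots,x_D)\notin W\qquad(l=1,\ldots,D).
$$
Given $x\preceq u$, this says that $x_i\ge p^l_i$ for all $l<i$. So $W$ is partitioned into one box for each $u$, with first side $\{0,\ldots,u_1\}$. Every grid line parallel to the first axis starts in $W$. Replacing each first side by $\{u_1+1,\ldots,j\}$ therefore partitions the complement of $W$.

It remains to count the maximal elements. Map each corner $p$ to $(b^{p_1},\ldots,b^{p_D})$, with $b=4D$, and let $\mathcal P$ be the convex hull of the $j+D$ images. Fix $u$ and divide the $i$th coordinate by $b^{u_i+1}$. The image of $p^l$ now has $l$th coordinate $1$ and its other coordinates in $(0,1/b]$. These $D$ images are linearly independent, and they lie on a hyperplane $\langle w,\cdot\rangle=1$ with $\max_i|w_i-1|\le1/3$.

Any other corner has $p_i\ge u_i+2$ for some $i$, so its image has inner product at least $2b/3>1$ with $w$. Thus $p^1,\ldots,p^D$ span a facet of $\mathcal P$. The facet determines $u$, because $u_i+1=\max_lp^l_i$. McMullen's theorem gives the bound. □

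**LEMMA A4.** *Let $N\ge1$, $f\in\mathcal F_N$ and $g\in\mathbb R^n$, with $g\ne f$. There are at most $CN^\rho$ disjoint cells $I_j$ of $g$, and signs, such that $\psi=\sum_j\pm1_{I_j}$ is non-zero and*
$$
\langle\psi,f-g\rangle\ge\frac{\|\psi\|\,\|f-g\|}{4\ell^{1/2}} .
$$

*Proof.* Put $e=f-g$ and order its absolute values as $|e|_{(1)}\ge\cdots\ge|e|_{(n)}$. Let $j_0$ maximize $j|e|_{(j)}^2$, and set
$$
\tau=|e|_{(j_0)},\qquad w^2=j_0\tau^2,\qquad h=\tau/2 .
$$
Since $|e|_{(j)}\le wj^{-1/2}$ for all $j$,
$$
\|e\|^2\le w^2\ell,\qquad \#\{i:|e_i|>h\}\le4j_0,\qquad \sum_{|e_i|>8\tau}|e_i|\le\sum_{j\le j_0/64}wj^{-1/2}\le j_0\tau/4 .\tag{A1}
$$

Divide the values of $g$ into bins $[v,v+h)$, $v\in h\mathbb Z$. For $g_i$ in the bin starting at $v$, let $\psi^*_i=1$ if $f_i\ge v+2h$, let $\psi^*_i=-1$ if $f_i<v-h$, and let $\psi_i^*=0$ otherwise. Whenever $\psi^*_i\neq0$ we have $\psi_i^*e_i=|e_i|>h$. Moreover, $\psi^*_i\ne0$ whenever $|e_i|\ge\tau$. Hence $\langle\psi^*,e\rangle\ge j_0\tau$.

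We now replace $\psi^*$ by a vector that uses only marks near each bin. Add to $f$ a step with mark zero that covers every observation. Let $U_v$ be the union of the orthants whose marks lie in $[v+2h,v+17h]$. Let $U'_v\supset U_v$ be the union of those whose marks lie in $[v-h,v+17h]$. For $g_i$ in the bin starting at $v$, put
$$
\psi_i=\begin{cases}1,&z_i\in U_v,\\ -1,&z_i\notin U'_v,\\0,&\text{otherwise.}\end{cases}
$$
Then $\psi_i=\psi^*_i$ unless $f_i>v+17h$, in which case $e_i>16h=8\tau$. By (A1),
$$
\langle\psi,e\rangle\ge j_0\tau-2(j_0\tau/4)=j_0\tau/2,\qquad\|\psi\|^2\le4j_0 .
$$
Thus $\langle\psi,e\rangle/\|\psi\|\ge w/4\ge\|e\|/(4\ell^{1/2})$.

To count cells, let $N_v$ be the number of steps with marks in $[v-h,v+17h]$, so that $\sum_vN_v\le19(N+1)$. By Lemma A3, a bin with $N_v\ge1$ contributes at most $CN_v^r$ cells, and these bins together contribute at most $C(\sum_vN_v)^\rho$. On bins with $N_v=0$ we have $\psi=-1$. Such bins form at most $19(N+1)+1$ runs of consecutive bins, and each run contributes at most one cell. □

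*Proof of Theorem* 2. There are $n$ iterations, each examining at most $n^{2D+2}$ cells at cost $O(n)$. For the risk, fix the design, $N$ and $f\in\mathcal F_N$. Put $b=\|f-\lambda\|$, and let $K\le CN^\rho$ be a positive integer bounding the number of cells in Lemma A4.

Let $\mathcal G_t$ be the set of vectors reachable from zero by $t$ updates of the permitted form. It does not depend on the responses, and $|\mathcal G_t|\le n^{(2D+5)t}$. Let $U_j$ contain the vectors $g-\lambda$ with $g\in\mathcal G_{j-1}$, together with all signed sums of $j-t$ cells of some $g\in\mathcal G_t$, for $0\le t<j$. Then $|U_j|\le n^{(2D+6)j}$. Put $\Gamma=4D+16$. With probability $1-O(n^{-2})$ we have $\|y\|\le n$ and, by Lemma A2(a),
$$
|\langle\varepsilon,u\rangle|\le(\Gamma j\ell)^{1/2}\|u\|\qquad(j\ge1,\ u\in U_j).
$$
We work on this event.

Write $E_t=\|g_t-\lambda\|^2$ and $Q_t=\|y-g_t\|^2-\|\varepsilon\|^2=E_t-2\langle\varepsilon,g_t-\lambda\rangle$. Then
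$$
E_t/2-2\Gamma(t+1)\ell\le Q_t\le3E_t/2+2\Gamma(t+1)\ell .\tag{A2}
$$
As $\hat t$ minimizes $Q_t+2\Gamma t\ell$, it follows that
$$
E_{\hat t}\le3E_t+8\Gamma(t+1)\ell\qquad(0\le t\le n).\tag{A3}
$$

Let $t_*=\lceil256K\ell^2\rceil$. If $t_*>n$, the asserted bound is trivial, so assume that $t_*\le n$. Put
$$
F_t=\|f-g_t\|,\qquad b_*=b+\{\Gamma(t_*+K)\ell\}^{1/2}.
$$
We claim that $F_t<8\ell^{1/2}b_*$ for some $t\le t_*$. Suppose not. Then (A2), together with $|E_t^{1/2}-F_t|\le b\le F_t/8$ and $2\Gamma(t+1)\ell\le F_t^2/32$, gives
$$
1<F_t^2/3\le Q_t\le2F_t^2\qquad(t\le t_*).\tag{A4}
$$

For $t<t_*$, take $\psi$ from Lemma A4 with $g=g_t$. It belongs to $U_j$ for some $j\le t_*+K$, so
$$
\frac{\langle\psi,y-g_t\rangle}{\|\psi\|}\ge\frac{F_t}{4\ell^{1/2}}-b_*\ge\frac{F_t}{8\ell^{1/2}} .
$$
The cells are disjoint, so the Cauchy–Schwarz inequality shows that one of them satisfies
$$
\langle1_I,y-g_t\rangle^2/|I|\ge F_t^2/(64K\ell)>1 .
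$$
The left-hand side is the reduction in the residual sum of squares achieved by the best real coefficient $a$. That coefficient has $|a|\le\|y-g_t\|\le\|y\|\le n$, and rounding it to a multiple of $1/n$ loses at most $1/(4n)$. Therefore
$$
Q_t-Q_{t+1}\ge\frac{F_t^2}{128K\ell}\ge\frac{Q_t}{256K\ell}.
$$
Since $Q_0\le2F_0^2\le2n$, we obtain $Q_{t_*}\le2ne^{-\ell}<1$, contradicting (A4).

The claim and (A3) give $E_{\hat t}\le C(\ell b^2+K\ell^4)$. Truncation does not increase the loss and bounds it by one on the exceptional event. Taking expectations completes the proof. □

### A·3. *Pockets*

Assume Conditions 1 and 2, and let $M$ be an integer with $M\ge n^c$ and $M^{2m+1}\le n^\theta$. Move the origin of the covariates to $x^\circ$, write $\sigma(x)=\sum_jx_j$, and let $R$ be the radius of the ball in Condition 1. The ball is $\{x:\sum_jx_j^2\le2Rm^{-1/2}\sigma(x)\}$. With $h=Rm^{-3/2}(M+1)^{-2}$, it therefore contains
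$$
\{x:\max_j|x_j|\le(M+1)h,\ \sigma(x)\ge h/2\}.\tag{A5}
$$

For $e\in\{1,\ldots,M\}^r$, define the region $k_e=(e_1,\ldots,e_d)$ and the apex
$$
p_e=h(e_{d+1},-e_{d+1},\ldots,e_r,-e_r)+(h/m)(1,\ldots,1),
$$
where a zero is appended to the first vector if $m$ is odd. The pocket with index $e$ is
$$
P_e=\{(k_e,x): x_j<p_{e,j}\ (j=1,\ldots,m),\ \sigma(x)\ge0\}.
$$
Since $\sigma(p_e)=h$, its points satisfy $p_{e,j}-h\le x_j<p_{e,j}$ and $0\le\sigma(x)<h$. In particular the pockets are disjoint.

Each pocket is a simplex of volume $h^m/m!$, and a fraction $2^{-m}$ of it lies in (A5). So $n\mu(P_e)$ is of exact order $\nu=TM^{-2m}\ge M$. By Chernoff's inequality, with probability tending to one, the number $n_e$ of observations in $P_e$ satisfies
$$
c_1\nu\le n_e\le c_2\nu\quad\text{for all }e.\tag{A6}
$$

Let $S=S_1\times\cdots\times S_r$, with non-empty $S_l\subset\{1,\ldots,M\}$, and let $0<a\le1$. Define $f_{S,a}$ to be zero on
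$$
W_S=\bigcup_{e\in S}\{(k_e,x):x_j<p_{e,j}\ (j=1,\ldots,m)\}
$$
and equal to $a$ elsewhere. On the support of $\mu$, it vanishes exactly on the pockets with $e\in S$, which we call planted.

The set $W_S$ is a product, and we examine the complement of each factor.

- For $l\le d$, the factor is $S_l$. Its complement is a union of at most $|S_l|+1$ intervals.
- For $l>d$, the factor is a planar staircase with $|S_l|$ outer corners. Its complement is a union of $|S_l|+1$ upper quadrants.
- For odd $m$ there is one further factor, a half-line.

Each piece of these complements is the support of one step, with the other coordinates unrestricted. The locations lie in $X$ because the apexes lie in (A5). Consequently
$$
f_{S,a}\in\mathcal F_N\quad\text{whenever}\quad N\ge\textstyle\sum_l|S_l|+r+1 .\tag{A7}
$$

### A·4. *Proofs of Theorem 3 and Corollary 1*

Put $M=\lfloor(N/2)^{1/\beta}/r\rfloor$, $V=rM$, $\kappa=\lceil V^\beta\rceil$ and $s=\lfloor\kappa/(2r)\rfloor$. Then $M$ meets the requirements of §A·3, $\kappa\sim N/2$, and $n$ is bounded by a polynomial in $V$.

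Split the vertices into $r$ parts, each labelled $1,\ldots,M$. Let $\chi_e$ indicate the hyperedge that uses vertex $e_l$ of part $l$ for every $l$. Under the null hypothesis these are independent fair bits. Under the alternative, let $S_l$ be the part of the clique in part $l$. Then $\chi_e=1$ on $S$, and the other bits are independent and fair. With probability tending to one, $|S_l|\ge s$ for every $l$, and then $f_{S,a}\in\mathcal F_N$ by (A7).

*Generating regression data.* We convert bits into Gaussian responses by the device of Ma & Wu (2015) and Brennan et al. (2018). Draw the design from $\mu$, and accept the null hypothesis if (A6) fails. Let $a$ be a power of two with
$$
1/(200c_2\nu\ell)\le a^2\le1/(50c_2\nu\ell).
$$
Outside the pockets, draw the responses from $\mathrm{Normal}(a,1)$.

For pocket $e$, let $\Phi_e$ and $\Phi_e'$ be the laws of $n_e$ independent unit-variance normal variables with means $a$ and $0$, respectively. Under $\Phi'_e$, the log-likelihood ratio $\log(\mathrm d\Phi'_e/\mathrm d\Phi_e)$ is $\mathrm{Normal}(v/2,v)$, where $v=a^2n_e\le1/(50\ell)$. It exceeds $\log(3/2)$ with probability at most $n^{-2}$.

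Let $\Psi_e^1$ be $\Phi'_e$ conditioned on the log-likelihood ratio not exceeding $\log(3/2)$. Then $\mathrm d\Psi^1_e/\mathrm d\Phi_e\le2$, so $\Psi_e^0=2\Phi_e-\Psi^1_e$ is a probability distribution. Draw one vector from each of $\Psi^0_e$ and $\Psi^1_e$, and use the one indexed by $\chi_e$ as the responses in $P_e$.

A fair bit produces exactly $\Phi_e$, and there are at most $n$ pockets. Under the alternative and given $S$, the data are therefore within total variation distance $o(1)$ of the regression model with $\lambda=f_{S,a}$, uniformly in $S$.

*The test.* Apply the estimator to these data. Let $\hat E$ be the set of indices $e$ for which the average of $\hat\lambda$ over $P_e$ is below $a/2$. Let $\hat S_l$ consist of the $s$ values that occur most often as the $l$th coordinate in $\hat E$. Reject the null hypothesis if $\chi_e=1$ on at least three quarters of $\hat S_1\times\cdots\times\hat S_r$.

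Under the null hypothesis, Hoeffding's inequality and a union bound over all products of $s$-element sets bound the rejection probability by $M^{rs}\exp(-s^r/8)$. This tends to zero because $r\ge2$.

Under the alternative, each index in the symmetric difference $\hat E\triangle S$ contributes at least $n_ea^2/4\ge c_1/(800c_2\ell)$ to $\|\hat\lambda-f_{S,a}\|^2$. Suppose that this squared error is at most $cN^r/\ell$. For $c$ small enough,
$$
|\hat E\triangle S|\le s^r/(4r).
$$
Pair each $j\in\hat S_l\setminus S_l$ with a different $j'\in S_l\setminus\hat S_l$, which is possible since $|S_l|\ge s$. The slice $\{e_l=j\}$ contains no element of $S$, while the slice $\{e_l=j'\}$ contains at least $s^{r-1}$. The first slice contains at least as many elements of $\hat E$ as the second. Together they therefore contain at least $s^{r-1}$ elements of $\hat E\triangle S$.

It follows that $|\hat S_l\setminus S_l|\le s/(4r)$ for each $l$. A fraction at least $\{1-1/(4r)\}^r\ge3/4$ of $\hat S_1\times\cdots\times\hat S_r$ then lies in $S$, and the test rejects.

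*Conclusion.* The sum of the error probabilities is at most
$$
\sup_{\lambda\in\mathcal F_N}\mathrm{pr}(\|\hat\lambda-\lambda\|^2>cN^r/\ell)+o(1).
$$
All random quantities drawn by the test are independent of the hypergraph. They can be fixed at values for which the total error is no greater than its average. The pocket memberships, the rounded design and the rounded candidate responses then form advice of polynomial length, so the test runs in polynomial time.

If the supremum stayed below a constant less than $1/2$ along a subsequence, we could pass to a further subsequence with distinct values of $V$ and contradict Hypothesis $H_r$. This proves Theorem 3. □

By Theorem 1, a posterior draw and the posterior mean both have expected loss $O(N\ell^2/n)=o\{N^r/(n\ell)\}$, uniformly over $\mathcal F_N$. An algorithm for task (i) would give an estimator that exceeds the threshold of Theorem 3 with probability at most $1/3+o(1)$. An algorithm for task (ii) would give one that exceeds it with probability $o(1)$. Both contradict Theorem 3, which proves Corollary 1. □

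### A·5. *Proof of Theorem 4*

In §A·3 take
$$
s=\lfloor(N-r-1)/r\rfloor,\qquad H=s^r,\qquad M=sH,\qquad S_l=\{H,2H,\ldots,sH\}.
$$
Let $P$ be the union of the $H$ planted pockets. For a set $B$, write $|B|$ for the number of observations in it. We first show that, with probability tending to one,
$$
|B\cap P|^2\le C\nu|B|\quad\text{for every box }B\subset\mathbb R^D.\tag{A8}
$$

*Geometry.* Suppose that a box $B$ meets two planted pockets, whose indices differ in position $l$. For every $z\in B\cap P$ there is then a $z'\in B\cap P$ whose pocket has a different $l$th index.

If $l\le d$, we may shift the $l$th region coordinate of $z$ towards that of $z'$ by $1,\ldots,H-1$ without leaving $B$. If $l>d$, then $z'$ exceeds $z$ by more than $(H-1)h$ in one of the two covariates belonging to $l$. We may increase that covariate by $h,\ldots,(H-1)h$ without leaving $B$.

In each case there are two possible directions, so one direction serves a part of $B\cap P$ with at least half of its $\mu$-measure. The $H-1$ translates of this part are disjoint. In the first case they have different region coordinates modulo $H$, and they have the same measure as the original. In the second case they have $\sigma(x)$ in different intervals $[jh,(j+1)h)$, and they lie in (A5), where the density is bounded below. In both cases
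$$
\mu(B\cap P)\le C\mu(B)/H .\tag{A9}
$$

*Counts.* For (A8) it suffices to consider the smallest box containing the same observations as $B$. Such a box is determined by at most $2D$ observations. Condition on these, apply Chernoff's inequality to the rest, and take a union bound over the $n^{2D}$ choices. With probability tending to one, all such boxes satisfy
$$
|B\cap P|\le2n\mu(B\cap P)+C\ell,\qquad n\mu(B)\le C(|B|+\ell).
$$
If $B$ meets at most one planted pocket, (A8) follows from (A6). Otherwise (A9) gives $|B\cap P|\le C(|B|/H+\ell)$. Since $|P|\le c_2\nu H$ and $\ell\le\nu$,
$$
|B\cap P|^2\le C(|P|\,|B|/H+\ell|B|)\le C\nu|B| .
$$

*Small configurations carry little signal.* Fix a separated design satisfying (A6) and (A8). Put
$$
J=\lceil N^\gamma\rceil,\qquad a^2=c_3/\{\nu(J+1)^D\},\qquad\lambda=f_{S,a},
$$
and let $f_0\in\mathcal F_1$ be the constant function $a$. Then $\lambda\in\mathcal F_N$ by (A7), and
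$$
\|\lambda-f_0\|^2=a^2|P|\ge cN^{r-\gamma D}.\tag{A10}
$$
Any $g\in\mathcal F_J$ is constant on each box of a grid with at most $(J+1)^D$ boxes. Summing over the boxes that contain observations, the Cauchy–Schwarz inequality and (A8) give, for $c_3$ small enough,
$$
|\langle\lambda-f_0,g-f_0\rangle|\le a\|g-f_0\|\Big(\sum_B\frac{|B\cap P|^2}{|B|}\Big)^{1/2}\le\|g-f_0\| .\tag{A11}
$$

*The bottleneck.* Write $u=\lambda_\Delta-f_0$. The posterior density with respect to the prior is proportional to
$$
\Lambda_0(\Delta)=\exp\{\langle\varepsilon,u\rangle+\langle\lambda-f_0,u\rangle-\|u\|^2/2\}.
$$
Work on the event of Lemma A2(b). By Lemma A1 and (A11), the integral of $\Lambda_0$ over $\{|\Delta|\le1\}$ is at least $e^{-C\ell}$. Define
$$
\mathcal B_1=\{|\Delta|\le J,\ \|u\|^2>C_3J\ell\},\qquad\mathcal B_2=\{|\Delta|=J,\ \|u\|^2\le C_3J\ell\}.
$$
For $C_3$ large enough, $\Lambda_0\le e^{-J}$ on $\mathcal B_1$.

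For every fixed $u$, the variable $\exp(\langle\varepsilon,u\rangle-\|u\|^2/2)$ has mean one. By (A11) and Markov's inequality, outside an event of probability $1/n$,
$$
\int_{\mathcal B_2}\Lambda_0\,\mathrm d\Pi\le n\exp\{(C_3J\ell)^{1/2}\}\,\Pi(|\Delta|=J)\le n\exp\{(C_3J\ell)^{1/2}-J/\eta\}.
$$
Since $J/\ell\to\infty$,
$$
\frac{\Pi(\mathcal B_1\cup\mathcal B_2\mid\mathcal D)}{\Pi(|\Delta|\le1\mid\mathcal D)}\le e^{-J/(2\eta)}.
$$

The initial distribution of the chain is bounded above by the measure $\Pi(\cdot\mid\mathcal D)/\Pi(|\Delta|\le1\mid\mathcal D)$. By invariance, so is its distribution at every later time. The chain therefore visits $\mathcal B_1\cup\mathcal B_2$ within $e^{J/(8\eta)}$ iterations with probability at most $2e^{-3J/(8\eta)}$.

Because it adds at most one point at a time, the chain has $|\Delta|<J$ and $\|u\|^2\le C_3J\ell$ until that visit. Every average $\bar g$ of these iterates satisfies
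$$
\|\bar g-\lambda\|\ge\|\lambda-f_0\|-(C_3J\ell)^{1/2}.
$$
As $\gamma<1<r-\gamma D$, the theorem follows from (A10). □

### A·6. *Proof of Proposition 1*

The boxes $[\xi,x_i]$ determine at most $n^{m+1}$ sets of observations. By Lemma A2(a), with probability $1-O(n^{-2})$, the mean noise in each of them is at most $\{(2m+6)\ell/|B|\}^{1/2}$ in absolute value. On this event, monotonicity gives $0\le\tilde\lambda(x_i)\le\lambda(x_i)$.

If $\lambda(x_i)>0$, choose a step with $\xi_j\preceq x_i$ and $\delta_j=\lambda(x_i)$. Then $\lambda$ is constant on $B_{ij}=[\xi_j,x_i]$, so the squared error at $x_i$ is at most $C\ell/|B_{ij}|$.

Given $x_i\succeq\xi_j$, the count $|B_{ij}|$ is one plus a binomial variable, and $G(B_{ij})\ge c\prod_l(x_{il}-\xi_{jl})$. Hence
$$
E(|B_{ij}|^{-1}\mid x_i)\le\min\Big\{1,\frac1{nG(B_{ij})}\Big\}\le\frac Cn\prod_{l=1}^m\frac1{\max(x_{il}-\xi_{jl},\,1/n)} .
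$$
The integral of the last expression over $x_i\succeq\xi_j$ is at most $C\ell^m/n$. Summing over the $n$ observations and the $N$ steps gives $E\|\tilde\lambda-\lambda\|^2\le CN\ell^{m+1}$. □
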